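# Optimal Rates for Newton-Type Methods with Relatively Inexact Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many cheap Hessian estimators become more accurate as the gradient shrinks, with error at most $M\|\nabla f(x)\|^\beta$. For convex functions with Lipschitz Hessian, the best available guarantee under this condition is $O(\varepsilon^{-1/2})$ oracle calls. We show that the optimal exponent for deterministic methods is
$$\max\Big\{\frac{1-\beta}{2},\ \frac{1}{2+3\beta},\ \frac27\Big\},$$
which changes form at $\beta=1/3$ and at $\beta=1/2$. The upper and lower bounds agree up to constants for $\beta\ne1/2$, and up to a factor $(\log\log(1/\varepsilon))^{1/7}$ for $\beta=1/2$. For nonconvex functions we obtain the optimal rate $\varepsilon^{-\max\{3/2,\,7/4-\beta/2\}}$ without logarithmic factors. The estimator may be indefinite in both settings.

## 1 Introduction

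We study the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ has a Lipschitz Hessian, gradients are exact, and second derivatives are only estimated. The usual model bounds the estimation error by a constant. This is pessimistic for estimators such as the Gauss–Newton matrix of an interpolating model, whose error vanishes at a solution. Semenov et al. (2025) and Shestakov et al. (2025) therefore consider estimators with
$$\|H(x)-\nabla^2 f(x)\|\le M\|\nabla f(x)\|^{\beta}.\tag{2}$$
The second of these papers calls this *relative inexactness*. For $\beta\ge1/2$, its trust-region method HAT needs $O(\varepsilon^{-1/2})$ iterations on convex problems and $O(\varepsilon^{-3/2}\log(1/\varepsilon))$ on nonconvex ones.

Acceleration under (2) meets a specific obstacle. Accelerated methods query extrapolated points, where the gradient may be large and the estimator poor. The quality of second-order information thus depends on where the method goes. This paper determines the best rate that any deterministic method can reach under this dependence.

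## 2 Our contribution

Existing methods that exploit (2) globally are not accelerated. The optimal accelerated methods of Chen et al. (2026) and Agafonov et al. (2026) use a uniform error bound $\delta$, and their complexity contains the term $(\delta/\varepsilon)^{1/2}$. Our results are the following.

1. We give a convex method, **APA** (**A**nchored **P**roximal **A**cceleration), that improves the exponent $1/2$ for every $\beta>0$ (Theorem 1 and Corollary 1). For $\beta\ge1/2$ it reaches the exponent $2/7$ of exact Hessians.
2. We prove a lower bound with the same exponents for all deterministic methods (Theorem 2).
3. For nonconvex problems we remove the logarithm from the HAT bound, and improve its exponent to the optimal one when $\beta<1/2$ (Theorem 3).
4. We need neither bounded sublevel sets nor a positive definite estimator, and we never evaluate the actual error $\|H(x)-\nabla^2f(x)\|$.

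| Reference | Convex | Nonconvex | Lower bound under (2), $\beta>0$ |
|---|---|---|---|
| Shestakov et al. (2025) | $\varepsilon^{-\max\{1/2,\,2-3\beta\}}$ | $\varepsilon^{-\max\{3/2,\,3-3\beta\}}\log\frac1\varepsilon$ | ✗ |
| Semenov et al. (2025), $H\succeq0$ | $\varepsilon^{-\max\{1/2,\,1-\beta\}}$ | $\varepsilon^{-\max\{3/2,\,2-\beta\}}$ | ✗ |
| Chen et al. (2026), Agafonov et al. (2026) | $\varepsilon^{-1/2}$ | – | ✗ |
| Adil et al. (2025) | – | $\varepsilon^{-7/4}\,\mathrm{polylog}\frac1\varepsilon$ | ✗ |
| **This paper** | $\varepsilon^{-\max\{\frac{1-\beta}2,\frac1{2+3\beta},\frac27\}}$ | $\varepsilon^{-\max\{\frac32,\frac74-\frac\beta2\}}$ | ✓ |

*Table 1. Oracle calls under (2). The third and fourth rows use a uniform bound on the error. At $\beta=1/2$ our convex upper bound has an extra factor $(\log\log(1/\varepsilon))^{1/7}$.*

HAT also permits Bregman regularizers that lie within a factor of two of a Euclidean one. This freedom does not enlarge the problem class, so we use the Euclidean norm.

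## 3 Family of second-order methods

### 3.1 Convex problems

**Proximal acceleration.** With exact Hessians the optimal rate is $\varepsilon^{-2/7}$ (Monteiro and Svaiter, 2013; Arjevani et al., 2019; Kovalev and Gasnikov, 2022; Carmon et al., 2022). Our outer loop is that of Monteiro and Svaiter. As in Kovalev and Gasnikov, the regularization is fixed in advance and the inner costs are bounded on average.

**Lazy Hessians.** X. Zhang et al. (2026) show that, with one exact Hessian per $m$ gradients, the complexity is $m+m^{1/7}\varepsilon^{-2/7}$ up to logarithms. Their lower bound uses a block zero-chain. The term $V_k$ below is their trade-off written for $k$ Hessians. We claim neither this term nor the use of block chains as new, and we prove the logarithm-free versions that we need. The new questions are how to reach points where the estimator is accurate, and how much curvature an estimator satisfying (2) can hide.

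**Sliding and recursive regularization.** Our inner solver evaluates smoother summands less often, an idea from gradient sliding (Lan and Ouyang, 2016; J. Zhang and Jaillet, 2025). It obtains small gradients by stacking quadratic regularizers, in the spirit of Allen-Zhu (2018).

### 3.2 Nonconvex problems

**Approximate Hessians as preconditioners.** For a uniform error $\delta$, Adil et al. (2025) obtain the rate $\delta^{1/2}\varepsilon^{-7/4}$ up to logarithms. Our nonconvex exponent corresponds to $\delta=M\varepsilon^\beta$. Theorem 3 justifies this substitution and has no multiplicative logarithm. Its inner step either solves a regularized Newton system or finds negative curvature, as in Royer et al. (2020).

## 4 Accelerated regularization

**Notation.** Norms are Euclidean or spectral, and $\|x\|_B^2=\langle Bx,x\rangle$. We write $f_*=\inf f$, $F_0=f(x_0)-f_*$, $G_0=\|\nabla f(x_0)\|$ and $\mathrm{ll}(t)=\ln\ln(16+t)$. Unless stated otherwise, hidden constants depend only on $\beta$.

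**Assumption 1.** The Hessian of $f$ is $L$-Lipschitz, with $L>0$.

This gives the standard bounds (Nesterov, 2018)
$$\begin{aligned}\|\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d\|&\le\tfrac L2\|d\|^2,\\ \big|f(x+d)-f(x)-\langle\nabla f(x),d\rangle-\tfrac12\langle\nabla^2f(x)d,d\rangle\big|&\le\tfrac L6\|d\|^3.\end{aligned}\tag{3}$$

**Assumption 2.** An oracle call at $x$ returns $f(x)$, $\nabla f(x)$ and a symmetric matrix $H(x)$ with
$$\|H(x)-\nabla^2f(x)\|\le\omega(\|\nabla f(x)\|).$$
Here $\omega\ge0$ is nondecreasing, and for some $\beta\in[0,1)$ it satisfies $\omega(st)\le s^\beta\omega(t)$ for all $s\ge1$.

**Example.** The function $\omega(t)=\delta+Mt^\beta$ covers both (2) and uniform errors. Exponents $\beta\ge1$ in (2) are treated in Corollary 1.

**Assumption 3** (convex case only)**.** The function $f$ is convex and has a minimizer $x_*$ with $\|x_0-x_*\|\le R$.

The methods take $L,\omega,\varepsilon$ and, in the convex case, $R$ as inputs. The convex complexity is described by
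$$U_k=R\sqrt{\frac{\omega(\varepsilon\sqrt k/R)}{\varepsilon}},\qquad V_k=\Big(\frac{LR^3}{\varepsilon\sqrt k}\Big)^{1/3},\qquad T_*=\min_{k\in\{1,2,\dots\}}(k+U_k+V_k).$$

### 4.1 Proposed algorithm

The method makes $k$ accelerated proximal steps. A typical proximal point has gradient of order $\varepsilon\sqrt k/R$. We read the estimator at points with controlled gradient, called *anchors*, and use it as a preconditioner nearby. The term $U_k$ pays for the error at the anchors, and $V_k$ pays for using their Hessians elsewhere.

For $\lambda>0$, let $F_y=f+\frac\lambda2\|\cdot-y\|^2$, let $p(y)$ be its minimizer, and put
$$w(\rho)=1+\sqrt{\frac{\omega(\lambda\rho)}\lambda}+\Big(\frac{L\rho}\lambda\Big)^{1/3},\qquad \bar\nu(\rho)=\lambda\big(34\,w(\rho)^3\big)^{1/(1-\beta)}.$$
Two subroutines are defined in the appendix. Their guarantees hold when $\|p(y)-y\|\le\rho$.

- $\mathrm{Refine}(y,\rho,P,\nu)$ turns a $\nu$-accurate estimate $P$ of $\nabla^2f(y)$ into a $\bar\nu(\rho)$-accurate one (Lemma 4).
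- $\mathrm{Prox}(y,\rho,P)$ uses the refined estimate to find $x$ with $\|\nabla F_y(x)\|\le0.11\lambda\rho$ (Lemma 5).

Their call budgets depend only on their numerical parameters. If $\rho$ is too small, a matrix to be inverted may fail to be positive definite. That trial is then rejected.

> **Algorithm 1 (APA).** Input: $x_0$ and an integer $k\ge1$.
>
> Set $\lambda=\varepsilon k^2/(3R^2)$, $r=Rk^{-3/2}$, $v_0=x_0$ and $\bar H=\mathrm{Refine}(x_0,R,H(x_0),\omega(G_0))$. For $t=1,\dots,k$:
>
> 1. Set $y_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}v_{t-1}$.
> 2. For $\rho=r,2r,4r,\dots$, compute $x_t=\mathrm{Prox}\big(y_t,\rho,\mathrm{Refine}(y_t,\rho,\bar H,2\bar\nu(R))\big)$. Accept the first trial with $\|\nabla F_{y_t}(x_t)\|\le\frac\lambda2\max\{\|x_t-y_t\|,r\}$.
> 3. Set $v_t=v_{t-1}-\frac t{2\lambda}\nabla f(x_t)$.

**Theorem 1 (Convex case).** Under Assumptions 1–3, Algorithm 1 satisfies $f(x_k)-f_*\le\varepsilon$ and makes
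$$O\big(k\,\mathrm{ll}(k)+U_k+V_k+\mathrm{ll}(G_0R/\varepsilon)\big)$$
oracle calls. If $U_k\le k^{1-c}$ for some $c>0$, the factor $\mathrm{ll}(k)$ can be replaced by a constant depending on $c$ and $\beta$.

**Theorem 2 (Lower bound).** Let $T_*\ge108$ and $n\ge T_*$. For every deterministic method making at most $T_*/216$ calls, there are $f$ and $H$ satisfying Assumptions 1–3 on which its output $\hat x$ has $f(\hat x)-f_*>\varepsilon$.

**Corollary 1.** For $\omega(t)=Mt^\beta$ with $0\le\beta<1$,
$$T_*\asymp1+\Big(\frac{LR^3}\varepsilon\Big)^{2/7}+\Big(\frac{MR^{2-\beta}}{\varepsilon^{1-\beta}}\Big)^{1/2}+\Big(\frac{ML^\beta R^{2+2\beta}}\varepsilon\Big)^{1/(2+3\beta)}.\tag{4}$$
Fix $L,M,R>0$ and a positive bound on $G_0$, and let $\varepsilon\to0$. The dimension-free deterministic complexity of convex minimization under (2) is:

- $\Theta(\varepsilon^{-(1-\beta)/2})$ for $0\le\beta\le1/3$;
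- $\Theta(\varepsilon^{-1/(2+3\beta)})$ for $1/3\le\beta<1/2$;
- between $\Omega(\varepsilon^{-2/7})$ and $O(\varepsilon^{-2/7}\,\mathrm{ll}(1/\varepsilon)^{1/7})$ for $\beta=1/2$;
- $\Theta(\varepsilon^{-2/7})$ for every $\beta>1/2$, including $\beta\ge1$.

For nonconvex problems we keep the dichotomy of HAT: a step either lowers the function value or produces a small gradient. Given a radius $r$, Lemma 7 computes $d$ with $\|d\|\le r$ such that
$$f(x+d)\le f(x)-\tfrac14Lr^3\tag{$*$}$$
or
$$\|\nabla f(x+d)\|\le4Lr^2\quad\text{and}\quad f(x+d)\le f(x).\tag{$**$}$$
The estimator is refreshed only after steps of the second kind.

> **Algorithm 2.** Set $x=x_0$, $P=H(x_0)$ and $r=2^{i_0}\sqrt{\varepsilon/(4L)}$, where $i_0\ge0$ is the least integer giving $16Lr^2\ge G_0$. While $\|\nabla f(x)\|>\varepsilon$:
>
> 1. Compute $d$ by Lemma 7 with $\delta=\omega(16Lr^2)+Lr$, and replace $x$ by $x+d$.
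> 2. If the step satisfied $(*)$, double $r$. Otherwise halve $r$ and set $P=H(x)$.

**Theorem 3 (Nonconvex case).** Let Assumptions 1 and 2 hold with $\beta\le1/2$, let $F_0<\infty$, and put $\chi=1+\omega(\varepsilon)^{1/2}(L\varepsilon)^{-1/4}$. Algorithm 2 is monotone and finds $x$ with $\|\nabla f(x)\|\le\varepsilon$ in
$$O\Big(\chi\big(F_0\sqrt L\,\varepsilon^{-3/2}+\ln(2+G_0/\varepsilon)\big)\Big)$$
calls. If $F_0\sqrt L\varepsilon^{-3/2}$ exceeds an absolute constant, then $\Omega(\chi F_0\sqrt L\varepsilon^{-3/2})$ calls are necessary in high dimension.

The remark at the end of the appendix extends the rate $O(\varepsilon^{-3/2})$ to (2) with any $\beta>1/2$.

## 5 Conclusion

We have found the optimal exponents under relative inexactness for convex and nonconvex problems. In both cases, $\beta=1/2$ is the smallest exponent at which an estimator gives the same power of $\varepsilon$ as the exact Hessian. Convex problems have a second transition at $\beta=1/3$.

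The factor $\mathrm{ll}(1/\varepsilon)^{1/7}$ at $\beta=1/2$ remains open, as does a randomized version of Theorem 2. Our results concern oracle complexity in exact arithmetic. The constants are large, and the methods need the problem parameters.

## Appendix A. Missing proofs

### A.1 Convex upper bound

In Lemmas 1–3, $F$ is convex with $L$-Lipschitz Hessian, minimizer $x_F$ and minimum value $F_*$. All matrices denoted $P$ are symmetric.

**Lemma 1.** Let $\Gamma>0$ and $F(a),F(z)\le F_*+\Gamma$. For $s\in(0,1]$ and $d=z-a$,
$$\nabla^2F(sa+(1-s)z)\preceq s^{-1}\nabla^2F(a)+3s^{-4/3}(L^2\Gamma)^{1/3}I,\tag{5}$$
$$\langle\nabla^2F(a)d,d\rangle\le8\Gamma+3(L^2\Gamma)^{1/3}\|d\|^2.\tag{6}$$

*Proof.* Put $y=sa+(1-s)z$. Convexity gives $F(y\pm su)\le sF(a\pm u)+(1-s)F(z)$. Adding the two inequalities and using (3), we get
$$s^2\langle\nabla^2F(y)u,u\rangle\le s\langle\nabla^2F(a)u,u\rangle+2\Gamma+\tfrac23sL\|u\|^3.$$
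Taking all $u$ with $\|u\|^3=\Gamma/(sL)$ proves (5).

For (6), assume $d\ne0$ and let $\phi(t)=F(a+td)$. For $0<t\le1/2$,
$$2\Gamma\ge\phi(0)-2\phi(t)+\phi(2t)=\int_0^t\!\!\int_0^t\phi''(u+v)\,du\,dv\ge t^2\phi''(0)-L\|d\|^3t^3.$$
Choose $t=\min\{1/2,(\Gamma/L)^{1/3}/\|d\|\}$. ∎

Bound (5) deteriorates as $s\to0$. We therefore minimize a weighted sum of contracted copies of $F$, in which the value of each copy controls the curvature of the preceding one.

**Lemma 2.** Suppose we are given $a$, $P$, numbers $\rho,\Gamma>0$, $\sigma\in(0,1/2]$ and $\delta\ge(L^2\Gamma)^{1/3}+\Gamma/\rho^2$ such that
$$\|a-x_F\|\le\rho,\qquad F(a)-F_*\le\Gamma,\qquad\|P-\nabla^2F(a)\|\le\delta.$$
Then $C_\sigma\rho\sqrt{\delta/\Gamma}$ gradients suffice to find $b$ with $F(b)-F_*\le8\sigma\Gamma$, where $C_\sigma$ depends only on $\sigma$.

*Proof.* Normalize $a=0$ and $F_*=0$. The procedure uses no function values. Put
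$$B=P+2\delta I,\qquad D=4\rho\sqrt\delta,\qquad Q=\{x:\|x\|_B\le D\},\qquad m=D/\sqrt\Gamma\ge4.$$
Then $\nabla^2F(0)+\delta I\preceq B\preceq\nabla^2F(0)+3\delta I$. By (6), $\|x_F\|_B^2\le11\delta\rho^2$, so $x_F\in Q$. Let $J$ be the least integer with $16^J\ge m$, so that $2^J\le2m^{1/4}\le m$. Define
$$\theta_j=1-\sigma2^{-j},\qquad\phi_j(x)=256^{-j}F(\theta_jx),\qquad\Phi=\sum_{j=0}^J\phi_j.$$
All $\phi_j$ are nonnegative and $\Phi(0)\le2\Gamma$. By convexity, $\Phi(x_F)\le2\sigma\Gamma$.

*Step 1: smoothness.* Let $\ell=100\sigma^{-4/3}$. We claim that
$$x\in Q,\quad\Phi(x)\le8\Gamma,\quad\|x'-x\|_B\le2^j\sqrt\Gamma\quad\Longrightarrow\quad\nabla^2\phi_j(x')\preceq\ell\,16^{-j}B.\tag{7}$$
For $j<J$, apply (5) with $z=\theta_{j+1}x$, level $8\cdot256^{j+1}\Gamma$ and $s=1-\theta_j/\theta_{j+1}\ge\sigma2^{-j-1}$. This gives
$$\nabla^2F(\theta_jx)\preceq6s^{-4/3}256^{(j+1)/3}B\preceq96\sigma^{-4/3}16^jB.$$
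Every vector $u$ satisfies $L\|u\|\le\delta\|u\|_B/\sqrt\Gamma$. Hence, for $j=J$, we have $\nabla^2F(\theta_Jx)\preceq\nabla^2F(0)+m\delta I\preceq16^JB$. In both cases, passing from $x$ to $x'$ adds at most $2^jB$. This proves (7).

*Step 2: the iteration.* Put $\gamma=\sigma/m^2$ and $\tau=\frac12\sqrt{\gamma/\ell}\le1/(20m)$. Note that $\gamma D^2=\sigma\Gamma$. The sequences below are local to this proof and start at $x_0=v_0=0$.

At each time $t\ge0$ divisible by $2^j$, compute the tangent affine function of $\phi_j$ at
$$y_t^j=(1-\tau)^{2^j}x_t+\big(1-(1-\tau)^{2^j}\big)v_t,$$
and keep it for $2^j$ steps. Let $\Lambda_t\le\Phi$ be the sum of the current tangents. Set
$$v_{t+1}=\arg\min_{v\in Q}\Big\{\tau\Lambda_t(v)+\frac\gamma2\|v-v_t\|_B^2\Big\},\qquad x_{t+1}=(1-\tau)x_t+\tau v_{t+1}.$$
We prove by induction that
$$\Phi(x_N)\le3(1-\tau)^N\Gamma+7\sigma\Gamma\le8\Gamma.\tag{8}$$
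This holds for $N=0$. Assume it at all times before $N$.

*Step 3: tangent errors.* Consider a tangent of $\phi_j$ computed at time $t_0<N$. The points $y^j_{t_0},x_{t_0},\dots,x_{t_0+2^j}$ lie within $B$-distance $2^{j+1}\tau D\le2^j\sqrt\Gamma$ of $x_{t_0}$. By (7), the error of this tangent at each such $x_t$ is at most $\frac\ell216^{-j}\|x_t-y_{t_0}^j\|_B^2$. In particular,
$$\Phi(x_N)-\Lambda_{N-1}(x_N)\le8\ell\tau^2D^2\sum_j4^{-j}\le3\sigma\Gamma.\tag{9}$$
Write $e_i=\|v_{i+1}-v_i\|_B^2$. At the replacement time $t=t_0+2^j$,
$$x_t-y_{t_0}^j=\sum_{i=t_0+1}^t\tau(1-\tau)^{t-i}(v_i-v_{t_0}),\qquad\text{so}\qquad\|x_t-y_{t_0}^j\|_B^2\le\tau^28^j\sum_{i=t_0}^{t-1}e_i.$$
Set $\Lambda_{-1}=\Lambda_0$ and $\iota_t=(\Lambda_t-\Lambda_{t-1})(x_t)$. Then $\iota_0=0$. Since each new tangent lies below its function, for $1\le t<N$ we have
$$\iota_t\le\frac\gamma8\sum_{j\le J:\ 2^j\mid t}2^{-j}\sum_{i=t-2^j}^{t-1}e_i.\tag{10}$$

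*Step 4: the energy.* Let $\mathcal E_t=\Lambda_{t-1}(x_t)-\Phi(x_F)+\frac\gamma2\|v_t-x_F\|_B^2$, so that $\mathcal E_0\le3\Gamma$. Optimality of $v_{t+1}$ gives
$$\tau\Lambda_t(v_{t+1})+\tfrac\gamma2e_t+\tfrac\gamma2\|v_{t+1}-x_F\|_B^2\le\tau\Phi(x_F)+\tfrac\gamma2\|v_t-x_F\|_B^2.$$
Because $\Lambda_t$ is affine and $\|v_t-x_F\|_B\le2D$,
$$\mathcal E_{t+1}\le(1-\tau)(\mathcal E_t+\iota_t)+2\tau\gamma D^2-\tfrac\gamma2e_t.$$
Unroll this up to time $N$. For each $j$, a given $e_i$ occurs in (10) at most once, and at most $2^j$ steps later. Since $(1-\tau)^{-2^j}\le2$, its total coefficient is at most
$$(1-\tau)^{N-1-i}\Big(\frac\gamma4\sum_j2^{-j}-\frac\gamma2\Big)\le0.$$
Thus $\mathcal E_N\le3(1-\tau)^N\Gamma+2\sigma\Gamma$. Together with (9) and $\Phi(x_F)\le2\sigma\Gamma$, this proves (8).

Take $N=\lceil\tau^{-1}\ln(3/\sigma)\rceil$ and $b=\theta_0x_N$. Then $F(b)\le\Phi(x_N)\le8\sigma\Gamma$. The number of gradients is $\sum_j\lceil N/2^j\rceil\le2N+J+1$, which is of order $m$ for fixed $\sigma$. ∎

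**Lemma 3.** Let $\|c-x_F\|\le\rho$, $\|P-\nabla^2F(c)\|\le\nu$ and $\nu\ge L\rho>0$. Then $z=c-(P+2\nu I)^{-1}\nabla F(c)$ satisfies $\|z-c\|\le3\rho$ and $\|\nabla F(z)\|\le11\nu\rho$.

*Proof.* By (3), $\nabla F(c)=-P(x_F-c)+e$ with $\|e\|\le\frac32\nu\rho$. Since $P\succeq-\nu I$, we have $\|(P+2\nu I)^{-1}P\|\le1$ and $\|(P+2\nu I)^{-1}\|\le1/\nu$. Hence $\|z-c\|\le\frac52\rho$. Applying (3) again gives $\|\nabla F(z)\|\le3\nu\|z-c\|+\frac L2\|z-c\|^2\le11\nu\rho$. ∎

Below we use $\bar\nu(\rho)\ge34\max\{\lambda,L\rho,\omega(\lambda\rho)\}$ and $w(s\rho)\le\sqrt s\,w(\rho)$ for $s\ge1$. Both follow from the definitions.

**Lemma 4 (Refine).** Let $\|p(y)-y\|\le\rho$ and $\|P-\nabla^2f(y)\|\le\nu$, and write $\bar\nu=\bar\nu(\rho)$. While $\nu>\bar\nu$, compute $z$ by Lemma 3 for $F_y$, with center $y$ and matrix $P+\lambda I$, and replace $(P,\nu)$ by
$$P^+=H(z),\qquad\nu^+=3L\rho+\omega(14\nu\rho).$$
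This preserves the error bound and stops after $O(\mathrm{ll}(\nu/\bar\nu))$ steps. Moreover,
$$\nu^+\le\max\{\bar\nu,\ 28\,\nu\,\omega(\lambda\rho)/\lambda\}.\tag{11}$$

*Proof.* We have $\|z-y\|\le3\rho$ and $\|\nabla f(z)\|\le11\nu\rho+3\lambda\rho\le14\nu\rho$. So $\nu^+$ bounds the new error. By Assumption 2,
$$\nu^+\le3L\rho+14\,\omega(\lambda\rho)(\nu/\lambda)^\beta\le17\lambda\,w(\rho)^3(\nu/\lambda)^\beta.$$
The first inequality gives (11). The second says that $\nu^+/\bar\nu\le\frac12(\nu/\bar\nu)^\beta$, which gives the step count. ∎

**Lemma 5 (Prox).** Let $\|p(y)-y\|\le\rho_0$ and $\|P-\nabla^2f(y)\|\le\bar\nu:=\bar\nu(\rho_0)$. Then $O(w(\rho_0))$ calls suffice to find $x$ with $\|\nabla F_y(x)\|\le0.11\lambda\rho_0$. The estimator is used only within distance $3\rho_0$ of $y$.

*Proof.* Put $K=64^{1/(1-\beta)}$. We define a recursion $S(F,c,\rho,\mu)$, where $F-f$ is a known convex quadratic and $\|c-x_F\|\le\rho$. Its output will satisfy
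$$\|x-c\|\le3\rho,\qquad\|\nabla F(x)\|\le11\mu\rho.\tag{12}$$
The required point is $S(F_y,y,\rho_0,\lambda/100)$.

If $\mu\ge2\bar\nu$, the recursion returns the point of Lemma 3 with matrix $P+\nabla^2(F-f)$ and $\nu=\mu$. Otherwise it sets $\tilde F=F+\frac\mu2\|\cdot-c\|^2$ and performs three steps.

1. Compute the anchor $a=S(\tilde F,c,\rho,K\mu)$.
2. Compute $b$ by Lemma 2 for $\tilde F$, starting from $a$, with radius $4\rho$, matrix $H(a)+\nabla^2(\tilde F-f)$ and
$$\Gamma=44K\mu\rho^2,\qquad\sigma=\frac1{2816K^3},\qquad\delta=\omega(100K\mu\rho_0)+(L^2\Gamma)^{1/3}+\frac\Gamma{16\rho^2}.$$
3. Return $S(\tilde F,b,\rho',K\mu)$, where $\rho'=\rho/(2K)$.

*Correctness.* We argue by induction on the remaining depth, maintaining $\|c-y\|+2\rho\le2\rho_0$ in every call. At a leaf the Hessian error is at most $\bar\nu+2L\rho_0\le\mu$, so Lemma 3 gives (12).

At an internal node, comparing $\tilde F(x_{\tilde F})$ with $\tilde F(x_F)$ shows that $\|x_{\tilde F}-c\|\le\rho$. So step 1 is a valid call. It gives $\|a-y\|\le3\rho_0$ and $\|a-x_{\tilde F}\|\le4\rho$. By convexity, $\tilde F(a)-\tilde F_*\le\Gamma$.

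The regularizers in $\tilde F-F_y$ have total weight at most $2\mu$, and their centers lie within $2\rho_0$ of $y$. Since $\lambda\le100\mu$,
$$\|\nabla f(a)\|\le11K\mu\rho_0+3\lambda\rho_0+10\mu\rho_0\le100K\mu\rho_0.$$
Lemma 2 therefore applies and gives $\tilde F(b)-\tilde F_*\le8\sigma\Gamma=\frac\mu2\rho'^2$. Strong convexity yields $\|b-x_{\tilde F}\|\le\rho'$. So step 3 is a valid call, and the invariant persists because $3\rho'\le\rho$. Its output satisfies $\|x-c\|\le\rho+4\rho'\le2\rho$ and $\|\nabla F(x)\|\le11K\mu\rho'+2\mu\rho\le11\mu\rho$.

*Cost.* At depth $j$ there are $2^j$ nodes, each with $\mu=K^j\lambda/100$ and $\rho\le\rho_0$. A node costs $O(1)$ calls if it is a leaf. Otherwise it costs
$$O\big(\sqrt{\delta/\mu}\big)=O\Big(1+K^{-j(1-\beta)/2}\sqrt{\omega(\lambda\rho_0)/\lambda}+K^{-j/3}(L\rho_0/\lambda)^{1/3}\Big)=O\big(1+4^{-j}w(\rho_0)\big).$$
The final depth $h$ satisfies $K^h\le200K\bar\nu/\lambda$. Hence $2^h=(K^h)^{(1-\beta)/6}=O(w(\rho_0)^{1/2})$. Summing over all nodes gives $O(w(\rho_0))$. ∎

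**Proof of Theorem 1.** Put $a_t=t/(2\lambda)$ and $A_t=t(t+1)/(4\lambda)$. Then $A_t=A_{t-1}+a_t$, $\lambda a_t^2\le A_t$ and $A_ty_t=A_{t-1}x_{t-1}+a_tv_{t-1}$. Define
$$\Psi_t=A_t(f(x_t)-f_*)+\tfrac12\|v_t-x_*\|^2,\qquad r_t=\max\{\|x_t-y_t\|,r\}.$$
For an accepted step, with $g=\nabla f(x_t)$, convexity and the acceptance test give
$$\begin{aligned}\Psi_t-\Psi_{t-1}&\le A_t\langle g,x_t-y_t\rangle+\tfrac12a_t^2\|g\|^2\\&\le\frac{A_t}{2\lambda}\big(\|\nabla F_{y_t}(x_t)\|^2-\lambda^2\|x_t-y_t\|^2\big)\le\frac{t(t+1)}8\big(r^2-\tfrac34r_t^2\big).\end{aligned}$$
Since $\sum_{t\le k}t(t+1)\le2k^3$, after any $t\le k$ accepted steps we have
$$\Psi_t\le\tfrac34R^2,\qquad\sum_{i\le t}i^2r_i^2\le8R^2.\tag{13}$$
For $t=k$ this gives $f(x_k)-f_*\le3\lambda R^2/k^2=\varepsilon$.

*Every step is accepted.* By (13), $\|v_t-x_*\|\le\frac54R$ and $\sum_{i\le t}r_i\le\sqrt{8\pi^2/6}\,R$. By induction, $\|x_t-x_*\|\le\frac54R+\sum_{i\le t}r_i\le5R$. So whenever iteration $t$ is reached, $\|y_t-x_*\|\le5R$. Consequently $d:=\|p(y_t)-y_t\|\le5R$, and the error of $\bar H$ at $y_t$ is at most $\bar\nu(R)+6LR\le2\bar\nu(R)$.

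Consider the first trial radius $\rho\ge d$, which satisfies $\rho\le\max\{r,2d\}\le10R$. Lemmas 4 and 5 give $\|\nabla F_{y_t}(x_t)\|\le0.11\lambda\rho$. If $\rho=r$, the test passes. Otherwise $d>\rho/2$, so strong convexity gives $\|x_t-y_t\|\ge0.39\rho$, and the test passes again.

Any accepted point satisfies $d\le\frac32r_t$, again by strong convexity. Hence all radii tried at iteration $t$ are at most $3r_t$.

*Cost.* The initial Refine costs $O(\mathrm{ll}(G_0R/\varepsilon))$, because $\omega(G_0)\le\max\{1,G_0/(\lambda R)\}\,\bar\nu(R)$. Each later Refine costs $O(\mathrm{ll}(k))$, because $\bar\nu(R)/\bar\nu(r)\le k^{9/(4-4\beta)}$. Summing over the doubling radii, iteration $t$ costs $O\big((w(r)+\mathrm{ll}(k))\sqrt{r_t/r}\big)$. Hölder's inequality and (13) give
$$\sum_{t\le k}\sqrt{r_t/r}\le r^{-1/2}(8R^2)^{1/4}\Big(\sum_{t\le k}t^{-2/3}\Big)^{3/4}=O(k).$$
Substituting $\lambda$ and $r$ gives $k\,w(r)\le k+\sqrt3\,U_k+3^{1/3}V_k$. This proves the first bound.

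Now let $U_k\le k^{1-c}$, so that $\omega(\lambda r)/\lambda\le3k^{-2c}$. We may assume that $k$ is large in terms of $c$. If $\rho/r\le k^c$, then by (11) every nonfinal step of Refine multiplies $\nu$ by at most $84k^{-c}$, so Refine takes $O_c(1)$ steps. If $\rho/r>k^c$, then $\mathrm{ll}(k)=O_c(\sqrt{\rho/r})$. In both cases the factor $\mathrm{ll}(k)$ disappears from the cost of the iteration. ∎

This proof uses the accuracy of $H$ only within distance $36R$ of $x_0$.

### A.2 Convex lower bound

**Lemma 6.** Let $N\ge2$ be even and $n\ge2N$. Suppose that one of the following holds:

- (a) $N\le U_1/5$;
- (b) $N=km\le V_k/9$ for positive integers $k,m$ with $k$ even, and either $m=1$ or $N\le U_k/7$.

Then no deterministic method with at most $N/2$ calls reaches accuracy $\varepsilon$ on all instances satisfying Assumptions 1–3.

*Proof.* Take $x_0=0$. For $z\in\mathbb R^N$, let $p$ be its last nonzero index, with $p=0$ for $z=0$. Define $e=Ez$ by $e_j=z_j-z_{j+1}$, where $z_{N+1}=0$. Then $\|E\|\le2$, $z_1=\sum_je_j$, and $e_j=0$ for $j>p$.

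In each case we construct a convex function $h$ and an estimator $\tilde H$ such that $\nabla h(z)$ and $\tilde H(z)$ involve only the first $p+1$ coordinates. We then set
$$f(x)=\alpha h(O^\top x/\varsigma),\qquad H(x)=\alpha\varsigma^{-2}\,O\tilde H(O^\top x/\varsigma)O^\top,$$
where $O$ has orthonormal columns $o_1,\dots,o_N$.

The columns are chosen by the resisting rotation of Nemirovski and Yudin (1983). Treat the output as a last query. After query $t$, choose $o_t$ orthogonal to the earlier columns and to queries $1,\dots,t$. At the end, choose the remaining columns orthogonal to all queries. Answer $t$ then depends only on $o_1,\dots,o_t$, so the construction is consistent, and the output has $p\le N/2$. It remains to check the assumptions and to show that $p\le N/2$ forces a gap larger than $\varepsilon$.

*Case (a).* Take the chain quadratic $h(z)=\frac12\|Ez\|^2-z_1$ (Nesterov, 2018). Let $\tilde H=0$ if $p<N$, and $\tilde H=\nabla^2h$ otherwise. The minimizer has all $e_j=1$, so its norm is at most $N^{3/2}$. If $p\le N/2$, the gap is at least $N/4$. If $p<N$, the coordinates of $\nabla h$ sum to $-1$, so $\|\nabla h\|\ge N^{-1/2}$.

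Choose $\varsigma=RN^{-3/2}$ and $\alpha=5\varepsilon/N$. The gap at the output exceeds $\varepsilon$. Wherever $H$ is inexact, $\|\nabla f\|\ge5\varepsilon/R$ and the error is at most $20\varepsilon N^2/R^2\le\omega(\varepsilon/R)$.

*Case (b).* Define $\psi$ on $[0,\infty)$ by $\psi(0)=\psi'(0)=0$ and $\psi''(s)=\min\{(s-1)_+,1\}$. Split $e$ into $k$ consecutive blocks $e^{(i)}\in\mathbb R^m$, and put
$$h(z)=\sum_{i=1}^k\psi(\|e^{(i)}\|)-\frac{z_1}{2\sqrt m}.$$
For a block $u$ with $s=\|u\|$, write $\kappa=\psi'(s)/s$. The gradient of $\psi(\|u\|)$ is $\kappa u$, and its Hessian is
$$\psi''(s)\frac{uu^\top}{s^2}+\kappa\Big(I-\frac{uu^\top}{s^2}\Big).$$
Both vanish for $s\le1$. For $s\ge1$ we have $0\le\kappa\le\psi''\le1$ and $0\le\kappa'\le1$, and the derivative of $u\mapsto uu^\top/s^2$ has norm at most $2$. So the block Hessian is positive semidefinite and $3$-Lipschitz. Hence $h$ is convex and $\nabla^2h$ is $24$-Lipschitz.

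Since $\psi'(2)=1/2$ and $\psi(2)=1/6$, a minimizer has all $e_j=2/\sqrt m$. Its norm is at most $2k^{3/2}m$, and each block contributes $-5/6$ to the minimum. The function is separable in the blocks, so $p\le N/2$ forces a gap of at least $5k/12$.

Write $\nabla^2h=E^\top\mathcal DE$ with $\mathcal D$ block diagonal. Define $\tilde H$ by setting to zero the rows and columns of $\mathcal D$ with index greater than $p$. The required support property holds for both $\nabla h$ and $\tilde H$. The estimator is exact if $m=1$ or $p\in\{0,N\}$.

Otherwise, let $i$ be the block containing $p$, and let $\kappa_i$ be its value of $\kappa$. The only nonzero deleted entries are diagonal and equal to $\kappa_i$, so the error is at most $4\kappa_i$. Let $\pi\in\mathbb R^N$ collect the block gradients. Then $\kappa_i\le\min\{1,\|\pi^{(i)}\|\}$. Also $\pi_j=0$ for $j>p$, and $\partial_lh=\pi_l-\pi_{l-1}$ for $l\ge2$. Thus, for $j\le p$ in block $i$,
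$$|\pi_j|=\Big|\sum_{l=j+1}^{p+1}\partial_lh\Big|\le\sqrt m\,\|\nabla h\|.$$
We conclude that, at every point,
$$\|\tilde H-\nabla^2h\|\le4\min\{1,\ m\|\nabla h\|\}.$$

Choose $\varsigma=R/(2k^{3/2}m)$ and $\alpha=3\varepsilon/k$. The gap at the output exceeds $\varepsilon$. The Lipschitz constant of $\nabla^2f$ is at most $576\,\varepsilon\sqrt kN^3/R^3$, which is at most $L$ because $N\le V_k/9$. For $m>1$, put $g=\varepsilon\sqrt k/R$. Since $N\le U_k/7$, the error of $H$ is at most
$$\frac{48\varepsilon N^2}{R^2}\min\Big\{1,\frac{\|\nabla f\|}g\Big\}\le\omega(g)\min\Big\{1,\frac{\|\nabla f\|}g\Big\}\le\omega(\|\nabla f\|).$$
The last step uses the monotonicity and the growth condition of $\omega$. ∎

**Proof of Theorem 2.** Put $T=T_*/3\ge36$. Then $\max\{k,U_k,V_k\}\ge T$ for every $k$. Let $k_0$ be the least index with $V_{k_0}<T$.

If $k_0=1$, then $U_1\ge T$, and we use case (a) with $N=2\lfloor T/10\rfloor$. Otherwise $V_{2k_0}\ge4^{-1/6}V_{k_0-1}\ge T/2$, and we use case (b):

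- If $k_0>T/36$, take $m=1$ and $k=2\lfloor T/36\rfloor\le2k_0$.
- If $k_0\le T/36$, then $U_{2k_0}\ge U_{k_0}\ge T$. Take $k=2k_0$ and $m=\lfloor T/(18k)\rfloor$.

In every case $T/36\le N\le T/5$. Thus $n\ge2N$ and $N/2\ge T_*/216$, and Lemma 6 applies. ∎

**Proof of Corollary 1.** Write the right side of (4) as $\bar T=1+T_1+T_2+T_3$, and put $a=2/(2+3\beta)$. For every $k$,
$$U_k=T_2k^{\beta/4},\qquad k^{1/7}V_k^{6/7}=T_1,\qquad U_k^aV_k^{1-a}=T_3.$$
Hence $T_*\ge\bar T/4$.

Conversely, take $k=\lceil T_1^7/\bar T^6\rceil\le T_1+1$, so that $V_k\le\bar T$. If $k=1$, then $U_k=T_2$. Otherwise $V_k\ge\bar T/2$, and the third identity gives $U_k\le3\bar T$. This proves (4).

Theorem 2 now gives the lower bounds, where for $\beta\ge1$ we use $\omega=0$. Its instances have $G_0\le5\varepsilon\sqrt N/R$, which tends to zero. For the upper bounds we apply Theorem 1 as follows.

- For $\beta<1/2$, use the $k$ above. Then $k\,\mathrm{ll}(k)=o(T_3)$.
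- For $\beta=1/2$, use $k=\lceil T_1/\mathrm{ll}(T_1)^{6/7}\rceil$. Then $U_k=O(T_1)$, and both $k\,\mathrm{ll}(k)$ and $V_k$ are $O(T_1\,\mathrm{ll}(T_1)^{1/7})$.
- For $1/2<\beta<1$, use $k=\lceil T_1\rceil$. Then $U_k=O(k^{(7-6\beta)/4})$, so the second statement of Theorem 1 applies.
- For $\beta\ge1$, put $\bar\delta=MG_0^\beta+36LR$, and replace $H(x)$ by $H(x_0)$ whenever $M\|\nabla f(x)\|^\beta>\bar\delta$. Within distance $36R$ of $x_0$, the error is at most $\min\{\bar\delta,M\|\nabla f\|^\beta\}\le\bar\delta^{1-\theta}M^\theta\|\nabla f\|^{3/4}$, where $\theta=3/(4\beta)$. The previous case applies. ∎

### A.3 Nonconvex case

**Lemma 7.** Let $r>0$, $\lambda=Lr\le\delta$ and $\|P-\nabla^2f(x)\|\le\delta$. Then $O(\sqrt{\delta/\lambda})$ calls suffice to find $d$ with $\|d\|\le r$ that satisfies $(*)$ or $(**)$.

*Proof.* Put $g=\nabla f(x)$ and $N=\lceil\sqrt{32\delta/\lambda}\rceil$.

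*Products.* We first simulate $N+1$ exact products with a symmetric matrix $A$ such that $\|A-\nabla^2f(x)\|\le\lambda/6$. Orthonormalize the requested vectors as they arrive, obtaining $u_1,u_2,\dots$. For each, compute $\xi_i=(\nabla f(x+tu_i)-g)/t$ with $t=r/(3\sqrt{2N+2})$.

In an orthonormal basis extending $(u_i)$, take the entries of column $i$ of $A$ on and below the diagonal from $\xi_i$. Reflect them, and take all remaining entries from $\nabla^2f(x)$. Then $Au_i$ is computable from the first $i$ answers. By (3), the Frobenius error is at most $\sqrt{2N+2}\,Lt/2=\lambda/6$.

Let $q(d)=\langle g,d\rangle+\frac12\langle Ad,d\rangle$. For $\|d\|\le r$, (3) gives
$$f(x+d)-f(x)\le q(d)+\tfrac\lambda4\|d\|^2,\qquad\|\nabla f(x+d)-g-Ad\|\le\tfrac23\lambda r.\tag{14}$$

*Negative curvature.* If we find a unit vector $u$ with $\langle Au,u\rangle\le-\lambda$, then $d=\pm ru$ with $\langle g,d\rangle\le0$ satisfies $(*)$. An eigenvector of $P$ with eigenvalue below $-3\delta$ is such a vector. So assume $P\succeq-3\delta I$, and define
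$$B=P+6\delta I\succ0,\qquad A'=A+2\lambda I,\qquad W=B-A',\qquad Z=B^{-1}A',\qquad z=B^{-1}g.$$
Then $0\prec W\preceq8\delta I$. With $N+1$ products, compute $A$ on $\mathcal K=\operatorname{span}\{z,Zz,\dots,Z^Nz\}$. Either $\mathcal K$ contains a vector $u$ as above, or $A'\succeq\lambda I$ on $\mathcal K$. Assume the latter.

*The Newton system.* Let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$, and put
$$\varphi(s)=\frac{1-\mathsf T_N(1-2s)}{2N^2s},\qquad\pi(s)=\frac{1-(1-s)\varphi(s)}s.$$
Since $\varphi(0)=1$, both are polynomials of degree $N-1$. Also $0\le\varphi(s)\le1/(N^2s)$ on $(0,1]$. Set $d=-\pi(Z)z$. Its residual is $\zeta=g+A'd=W\varphi(Z)z$.

The $B$-orthogonal compression of $Z$ to $\mathcal K$ is $B$-self-adjoint, and its powers up to order $N$ act on $z$ as those of $Z$ do. It has an eigenbasis that is orthogonal for $B$ and $A'$, hence also for $W$. Each eigenvalue has the form
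$$s=\frac{\langle A'u,u\rangle}{\langle A'u,u\rangle+\langle Wu,u\rangle}\in\Big[\frac\lambda{9\delta},1\Big].$$
On this interval $\varphi\le1/2$, so $\pi(s)\ge1/(2s)$ and $\varphi\le2\pi/N^2$. Therefore
$$\|\zeta\|\le\sqrt{8\delta}\,\|\varphi(Z)z\|_W\le\frac{2\sqrt{8\delta}}{N^2}\|d\|_W\le\frac{16\delta}{N^2}\|d\|\le\frac\lambda2\|d\|.$$
It follows that $\langle g,d\rangle=\langle\zeta,d\rangle-\langle A'd,d\rangle\le0$ and
$$q(d)=\langle\zeta,d\rangle-\tfrac12\langle A'd,d\rangle-\lambda\|d\|^2\le-\lambda\|d\|^2.$$
If $\|d\|\le r$, then $\|g+Ad\|\le\frac52\lambda r$, and (14) gives $(**)$. Otherwise put $\theta=r/\|d\|<1$. Then $q(\theta d)\le\theta^2q(d)\le-\lambda r^2$, so $\theta d$ satisfies $(*)$. ∎

**Proof of Theorem 3.** *Upper bound.* Put $\delta(r)=\omega(16Lr^2)+Lr$. The bound $\|P-\nabla^2f(x)\|\le\delta(r)$ holds initially and is preserved. After $(*)$, the error is at most $\delta(r)+Lr\le\delta(2r)$. After $(**)$, the refreshed error is at most $\omega(4Lr^2)\le\delta(r/2)$.

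A step $(**)$ at radius $r_\varepsilon=\sqrt{\varepsilon/(4L)}$ ends the run, so all steps have $r\ge r_\varepsilon$. Since $\beta\le1/2$, this gives $\delta(r)/(Lr)\le1+4\omega(\varepsilon)/\sqrt{L\varepsilon}$. Each step therefore costs $O(\chi)$ calls.

No step increases $f$, and each step $(*)$ lowers it by at least $\varepsilon^{3/2}/(32\sqrt L)$. The number of halvings is at most the number of doublings plus $i_0+1$. Since $i_0=O(\ln(2+G_0/\varepsilon))$, the upper bound follows.

*Lower bound.* We use two known results. Both concern functions with $L$-Lipschitz Hessian and initial gap at most $F_0$, in high dimension, when $F_0\sqrt L\varepsilon^{-3/2}$ exceeds an absolute constant.

- With all derivatives exact, $\Omega(F_0\sqrt L\varepsilon^{-3/2})$ calls are necessary (Carmon et al., 2020).
- If the gradient is also $L_1$-Lipschitz and $\varepsilon\le cL_1^2/L$ for a suitable absolute constant $c$, first-order methods need $\Omega(F_0L_1^{1/2}L^{1/4}\varepsilon^{-7/4})$ calls (Zhou, 2026; H. Zhang et al., 2026, Theorem 3.1).

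Take $L_1=\omega(\varepsilon)$. If $\varepsilon>cL_1^2/L$, then $\chi=O(1)$ and the first result suffices. Otherwise, on the class of the second result, let $H=0$ where $\|\nabla f\|>\varepsilon$, and let $H$ be exact elsewhere. This satisfies Assumption 2 and gives only first-order information until an $\varepsilon$-stationary point is queried. The two results together give the claim. ∎

**Remark.** Suppose that (2) holds with $\beta>1/2$, that $\varepsilon<G_0$, and that an upper bound on $F_0$ is known. A step $(*)$ requires $Lr^3\le4F_0$. Hence Algorithm 2 reads $H$ only where
$$\|\nabla f\|\le\bar G:=\max\{4G_0,\ 64L^{1/3}(4F_0)^{2/3}\}.$$
Running it with $\omega(t)=M\bar G^{\beta-1/2}\sqrt t$ therefore gives the rate $O(\varepsilon^{-3/2})$.
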